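# A Short Proof of the A Posteriori Gradient Bound in Bilevel Optimisation

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Problem Formulation
3. The Error in the Inexact Gradient
4. Conclusions and Future Work

## 1 Introduction

This note concerns the accuracy of the gradients used to learn parameters in image reconstruction. A variational method recovers an image by minimising an objective that depends on parameters $\theta$. Bilevel optimisation tunes $\theta$ so that the minimiser is close to a known ground truth. Each gradient with respect to $\theta$ requires a minimisation and a linear solve, and in practice both are stopped early. How far is the resulting gradient from the true one?

The main theoretical result of Power and Pawley (2021, Lemma 4.1) answers this with an *a posteriori* bound, for a squared Euclidean loss and an invertible lower level Hessian. Their proof has two stages. It first reduces the gradient error to the error in the solution of the linear system, and then estimates that error by a perturbation argument.

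Proofs of related bounds also pass through the exact solution of a linear system. Zucchet and Sacramento (2022) use a perturbation lemma that requires a small lower level error. Ehrhardt and Roberts (2023, Theorem 9) remove this restriction using four lemmas, one of which shows that the inverse Hessian is Lipschitz. Macedo and Bueno (2026) prove a separate lemma for the error in the linear solve, and this error also appears in the exact decomposition of Bohne et al. (2026, Proposition 3.3).

The goal here is to remove that stage. We prove both inequalities of Power and Pawley, with the same constants and no additional hypotheses, by taking norms in one telescoping identity. The exact solution of the linear system never appears. The identity holds whenever the lower level solution is differentiable in $\theta$, even if the Hessian is singular.

The closest earlier formula we know is that of Ehrhardt, Gazzola and Scott (2024, equation (4.1)). When the lower level problem is solved exactly, they express the gradient error as the sensitivity of the solution applied to the residual of the linear system. Our identity extends theirs to an inexact lower level solution. The underlying ideas are classical: the free choice of multiplier in a Lagrangian (Céa 1986), and the representation of an error as a weighted residual (Christianson 1998; Becker and Rannacher 2001).

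Section 2 fixes the notation. Section 3 gives the proof, shows that the bounds are attained, and applies the identity to learning a regularisation parameter. Section 4 compares the proof with the original.

## 2 Problem Formulation

### 2.1 The bilevel problem and its gradient

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Given a ground truth $u^\star\in\mathbb R^n$ and an open set $\Theta\subseteq\mathbb R^p$, the bilevel problem is

$$
\min_{\theta\in\Theta}\ f(\theta)=\tfrac12\|\hat u(\theta)-u^\star\|^2
\qquad\text{subject to}\qquad
\hat u(\theta)\in\arg\min_{u\in\mathbb R^n}E(u;\theta). \tag{1}
$$

We assume that $\nabla_uE$ is continuously differentiable in $(u,\theta)$ and that $\hat u$ is differentiable at the parameter of interest. If $E$ is strongly convex in $u$, as in Power and Pawley (2021), the second assumption follows from the first by the implicit function theorem.

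Fix this parameter $\theta$, write $\hat u=\hat u(\theta)$, and define

$$
H(u)=D_u^2E(u;\theta),\qquad
\Phi(u)=-\big(D_\theta\nabla_uE(u;\theta)\big)^\top,\qquad
S=\big(D_\theta\hat u(\theta)\big)^\top .
$$

We abbreviate $H=H(\hat u)$ and $\Phi=\Phi(\hat u)$. The $p\times n$ matrix $S$ is the sensitivity of the reconstruction to the parameters. Applying the chain rule to $f$, and to the optimality condition $\nabla_uE(\hat u(\theta);\theta)=0$, gives

$$
\nabla f(\theta)=S(\hat u-u^\star),\qquad SH=\Phi. \tag{2}
$$

If $H$ is invertible, then $S=\Phi H^{-1}$ and (2) is the usual formula $\nabla f(\theta)=\Phi H^{-1}(\hat u-u^\star)$.

### 2.2 The computed gradient

Let $\tilde u$ be an approximate lower level solution, and put $\tilde H=H(\tilde u)$ and $\tilde\Phi=\Phi(\tilde u)$. Let $\tilde w$ be an approximate solution of the system $\tilde Hw=\tilde u-u^\star$, with residual

$$
r=\tilde u-u^\star-\tilde H\tilde w .
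$$

The two vectors may be obtained by any method, provided that

$$
\|\hat u-\tilde u\|\le\delta_1,\qquad \|r\|\le\delta_2. \tag{3}
$$

The computed gradient is $\tilde\Phi\tilde w$, and its error is $e=\nabla f(\theta)-\tilde\Phi\tilde w$.

## 3 The Error in the Inexact Gradient

### 3.1 Introduction

We regard $\tilde w$ as the exact answer to a slightly different problem. If the ground truth were $v=\hat u-H\tilde w$, then by (2) the exact gradient would be $SH\tilde w=\Phi\tilde w$. Moving the ground truth from $v$ to $u^\star$ changes the gradient by $S(v-u^\star)$. Moreover, $v$ is close to $u^\star$, because its computed counterpart $\tilde u-\tilde H\tilde w$ equals $u^\star+r$. The identity below records this observation.

### 3.2 Bounding the error

**Theorem 3.1.** *In the setting of Section 2,*

$$
e=S\Big[(\hat u-\tilde u)+r+(\tilde H-H)\tilde w\Big]+(\Phi-\tilde\Phi)\tilde w, \tag{4}
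$$

*and hence*

$$
\|e\|\le\|S\|\Big(\delta_1+\delta_2+\|H-\tilde H\|\|\tilde w\|\Big)+\|\Phi-\tilde\Phi\|\|\tilde w\|. \tag{5}
$$

*If $H$ is invertible, then*

$$
\|e\|\le\|H^{-1}\|\Big(\|\Phi-\tilde\Phi\|+\|\tilde\Phi\|\Big)\Big(\delta_1+\delta_2+\|H-\tilde H\|\|\tilde w\|\Big)+\|\Phi-\tilde\Phi\|\|\tilde w\|. \tag{6}
$$

*If, in addition, $\|H^{-1}\|\le C_H$ and the maps $\Phi(\cdot)$ and $H(\cdot)$ are Lipschitz with constants $M_\Phi$ and $M_H$, then*

$$
\|e\|\le C_H\Big(M_\Phi\delta_1+\|\tilde\Phi\|\Big)\Big(\delta_1+\delta_2+M_H\delta_1\|\tilde w\|\Big)+M_\Phi\delta_1\|\tilde w\|. \tag{7}
$$

*Proof.* The square bracket in (4) telescopes to $\hat u-u^\star-H\tilde w$. By (2), $S$ maps this vector to $\nabla f(\theta)-\Phi\tilde w$, which proves (4). Taking norms and using (3) gives (5).

The other two bounds are substitutions into (5). For (6), use $S=\big((\Phi-\tilde\Phi)+\tilde\Phi\big)H^{-1}$. For (7), use also $\|\Phi-\tilde\Phi\|\le M_\Phi\delta_1$ and $\|H-\tilde H\|\le M_H\delta_1$. □

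Inequalities (6) and (7) are inequalities (29) and (30) of Power and Pawley (2021), and together they form the whole of their Lemma 4.1. Nothing in the remainder of this note is needed for that result.

### 3.3 Sharpness of the bounds

Power and Pawley found that their estimate exceeded the true error by several orders of magnitude in experiments. One might therefore suspect that the argument wastes something. The next example shows that no term can be dropped and no constant reduced without further information about the problem.

**Proposition 3.2.** *Let $C_H,\delta_1,\delta_2>0$ and $M_\Phi,M_H,a,s\ge0$. There is a problem (1) with $n=p=1$ and $E$ strongly convex in $u$, together with $\tilde u$ and $\tilde w$, such that all the hypotheses of Theorem 3.1 hold at $\theta=0$ with these constants, $\|\tilde\Phi\|=a$, $\|\tilde w\|=s$, and (5), (6) and (7) are equalities.*

*Proof.* Put

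$$
h(u)=C_H^{-1}+M_H\min\{|u|,\delta_1\},\qquad \varphi(u)=a+M_\Phi(u+\delta_1),
$$

and define

$$
E(u;\theta)=\int_0^u(u-t)h(t)\,dt-\theta\int_0^u\varphi(t)\,dt .
$$

Then $\nabla_uE$ is continuously differentiable and $D_u^2E=h(u)-\theta M_\Phi$. On a small interval $\Theta$ around $0$, this second derivative lies between two positive constants.

At $\theta=0$ we have $\hat u=0$, $H(\cdot)=h$ and $\Phi(\cdot)=\varphi$. Thus $H^{-1}=C_H$, and the Lipschitz constants are $M_H$ and $M_\Phi$. Choose

$$
\tilde u=-\delta_1,\qquad \tilde w=s,\qquad u^\star=\tilde u-h(\tilde u)s-\delta_2 .
$$

Then $\hat u-\tilde u=\delta_1$, $r=\delta_2$ and $\tilde\Phi=a$, while

$$
\tilde H-H=M_H\delta_1,\qquad \Phi-\tilde\Phi=M_\Phi\delta_1,\qquad S=C_H(M_\Phi\delta_1+a).
$$

Substituting these nonnegative numbers into (4) gives exactly the right-hand side of each of (5), (6) and (7). □

Hence (7) is the best possible bound in terms of the seven numbers that appear in it.

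### 3.4 A Case Study: Learning a regularisation parameter

Further information can enter through (5), which involves $\|S\|$ in place of the product $\|H^{-1}\|\|\Phi\|$. Consider learning the parameter $\theta=\alpha>0$ in

$$
E(u;\alpha)=\tfrac12\|Bu-y\|^2+\alpha R(u)+\tfrac\lambda2\|u\|^2, \tag{8}
$$

where $\lambda>0$ and $R$ is nonnegative, convex and twice continuously differentiable. Smoothed total variation is an example. Let $\mu>0$ be the smallest eigenvalue of $K=B^\top B+\lambda I$.

**Lemma 3.3.** *For the model (8) and any $\tilde u\in\mathbb R^n$,*

$$
\|S\|\le\frac1\alpha\sqrt{\frac{2E(\tilde u;\alpha)}{\mu}} .
$$

*Proof.* Let $z=S^\top$. By (2) and the optimality of $\hat u$,

$$
\alpha Hz=-\alpha\nabla R(\hat u)=B^\top(B\hat u-y)+\lambda\hat u .
$$

Since $H=K+\alpha D^2R(\hat u)\succeq K$, the Cauchy–Schwarz inequality gives

$$
\alpha\,z^\top Kz\le\langle Bz,B\hat u-y\rangle+\lambda\langle z,\hat u\rangle
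\le(z^\top Kz)^{1/2}\big(\|B\hat u-y\|^2+\lambda\|\hat u\|^2\big)^{1/2}.
$$

The last factor is at most $\sqrt{2E(\hat u;\alpha)}\le\sqrt{2E(\tilde u;\alpha)}$, and $z^\top Kz\ge\mu\|z\|^2$. □

For this model, the factor $C_H(M_\Phi\delta_1+\|\tilde\Phi\|)$ in (7) may therefore be replaced by the computable quantity in Lemma 3.3. The new factor contains $\mu^{-1/2}$, whereas the standard choice of $C_H$ is $\mu^{-1}$. It also contains $1/\alpha$, so it is not always smaller, and the minimum of the two should be used.

## 4 Conclusions and Future Work

### 4.1 Conclusions

Section 3.2 proved the bound of Power and Pawley in full, using only the two chain rule relations (2). The original proof introduces the exact solution $w=H^{-1}(\hat u-u^\star)$ and reaches (6) through seven successive inequalities, five of which estimate $\|w-\tilde w\|$. The present proof checks one identity and takes norms, with no auxiliary solution and no intermediate error estimate. Invertibility of $H$ is used only to rewrite $\|S\|$ in the form that their statement requires.

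The simplification is modest, since the original proof is already elementary. When $H$ is invertible, (4) can also be obtained by keeping the splittings of that proof as equalities and eliminating $w$. The four error terms are the same in both arguments, and Proposition 3.2 shows that each is needed. What is removed is the perturbation analysis of the linear system, and (4) and (5) no longer require that system to have a solution.

### 4.2 Future Work

We have not measured how much of the gap observed by Power and Pawley is closed by Lemma 3.3. Identity (4) is suited to such an experiment, because it shows the contribution of each source of error exactly. It would also be useful to have computable bounds on $\|S\|$ for models with many parameters, such as learnt sampling patterns.
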